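# Nearly quadratic growth of order for one-Jacobian Newton-like methods on systems with commuting Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract** We study iterations for $n$ nonlinear equations that use, in each step, the Jacobian at the current point and $m$ function values. Arithmetic is exact, and error constants are required to be uniform on bounded families of smooth problems. We consider systems whose normalized Jacobians commute, such as systems that decouple in unknown coordinates. For these we construct methods of order at least $cm^2/\log m$ in every dimension. We prove that no deterministic method, whatever its rules, exceeds order $m^2+1$ when $n\ge 2m+1$. The maximal order on large systems of this class is therefore $m^{2+o(1)}$, between the linear order of Shamanskii and the exponential order of Kung and Traub. With constant weights alone we reach order $cm^{3/2}/\log^2m$. We also show that the three-step method of Sharma and Guha, published as a fifth-order method, has order four on general systems. On the commuting class it has order five, which is maximal for $n\ge8$.

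**Keywords** Nonlinear systems · Newton-like methods · Frozen Jacobian · Maximal order · Computational efficiency

**Mathematics Subject Classification** 65H10 · 65Y20 · 68Q17

## 1 Introduction

Let $F:\Omega\subseteq\mathbb R^n\to\mathbb R^n$ be smooth and let $r$ be a simple zero of $F$. For a large dense system, most of the work in Newton's step
$$\phi(x)=x-F'(x)^{-1}F(x)$$
goes into forming and factoring the Jacobian. Further values of $F$ are comparatively cheap. It is therefore natural to ask how high an order can be obtained from the single matrix $F'(x)$ and $m$ values of $F$.

Repeating Newton's correction with the Jacobian frozen gives order $m+1$ (Traub [13], Shamanskii [11]). For one equation, Kung and Traub [8] reached order $2^m$ with the same information. Colbrook [5] recently proved that this is maximal, and Castro Marín [4] proved the bound $2^m$ for systems. The Kung–Traub methods divide one function value by another, an operation that is not available for vectors. Quotients of residual norms have been proposed as a substitute [6], and such schemes are among those covered by our upper bounds.

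Sharma and Guha [12] found a way to gain order without these quotients. With $J=F'(x)$, their method is
$$y=x-J^{-1}F(x),\qquad z=y-5J^{-1}F(y),\qquad \phi(x)=y-\tfrac95J^{-1}F(y)-\tfrac15J^{-1}F(z).\tag{1}$$
It uses three function values and constant weights, and it has order five for one equation. Order five for systems is asserted in [12, Theorem 2] and taken up in later work such as [1]. We shall see that the order for general systems is four. The fifth order does hold when the matrices $F'(r)^{-1}F'(x)$ commute with each other.

Method (1) thus gains one order from commutativity without knowing the coordinates or the algebra behind it. The aim of this paper is to find how large such a gain can be. Let $P(m,n)$ be the maximal order of deterministic methods using $F'(x)$ and $m$ function values on systems with commuting Jacobians, with order understood in the uniform sense of Sect. 2.1. Our main result (Theorems 2 and 4) is
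$$c\,\frac{m^2}{\log m}\ \le\ P(m,n)\ \le\ m^2+1\qquad(m\ge2,\ n\ge2m+1),\tag{2}$$
where $c>0$ is an absolute constant. To our knowledge, the bounds obtainable from earlier work were $m+2$, by appending frozen Newton steps to (1), and $2^m$. We also prove that constant weights, as in (1), already give order $cm^{3/2}/\log^2m$ on this class.

Several tools are classical. We use the squaring identities behind Schulz's inversion [10] and difference quotients as in Jacobian-free methods [7]. The upper bound combines the resisting oracle of Nemirovsky and Yudin [9] with interpolating perturbations in the manner of [2, 8, 14]. A gap between scalar and vector order is also familiar for Runge–Kutta methods [3]. The new step in the construction is to represent high powers of a Jacobian by vectors, which the second derivative of $F$ can multiply.

Section 2 contains the definitions and the error equation of (1). The basic method is constructed in Sect. 3, and the method with constant weights in Sect. 4. Section 5 gives the upper bounds and their consequence for efficiency. Examples are worked out in Sect. 6, and Sect. 7 records what remains open.

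## 2 Preliminary results

### 2.1 Order of convergence

A *problem* is a $C^\infty$ map $F$ on an open set $\Omega\subseteq\mathbb R^n$, together with a zero $r$ at which $F'(r)$ is invertible. Norms are Euclidean. A family of problems is *bounded* if the domains contain balls of a common radius about the zeros, the matrices $F'(r)^{-1}$ are uniformly bounded, and the derivatives of each order are uniformly bounded on these balls.

An *$m$-point method* receives $x$, $F(x)$ and $F'(x)$. It evaluates $F$ at $m-1$ further points and returns $\phi(x)$. Each point, and the output, may be any deterministic function of the data received so far. No continuity of these rules is assumed.

The method has *order $p$* on a class of problems if, for every bounded family in the class, there are $C,\rho>0$ such that $\phi(x)$ is defined and
$$\|\phi(x)-r\|\le C\|x-r\|^p\qquad\text{whenever }\|x-r\|\le\rho,$$
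for every problem in the family. This is the kind of estimate that Taylor's formula provides.

### 2.2 Commuting Jacobians

Let $\mathcal C_n$ be the class of problems for which the matrices $F'(r)^{-1}F'(x)$, $x\in\Omega$, commute with each other. It is invariant under invertible linear changes of the unknowns and of the equations. We write $P(m,n)$ for the supremum of the orders of $m$-point methods on $\mathcal C_n$.

The class $\mathcal C_n$ contains the class $\mathcal D_n$ of *decoupled* systems
$$F(x)=S\,\big(f_1(\xi_1),\dots,f_n(\xi_n)\big)^{\mathsf T},\qquad \xi=Tx,$$
where the invertible matrices $S$ and $T$ are not given to the method. It also contains polynomial equations over any $n$-dimensional commutative associative algebra, such as cyclic convolutions or truncated power series. Linear systems with one scalar nonlinearity, $F(x)=Ax+f(c^{\mathsf T}x)a$, are another example.

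### 2.3 Normal form

For $x$ near $r$ put
$$J=F'(x),\qquad b=-J^{-1}F(x),\qquad h=\|b\|,\qquad N(u)=u-b-J^{-1}F(x+u).$$
Then $N(0)=0$ and $N'(0)=0$, and the exact correction $u^*=r-x$ satisfies
$$u^*=b+N(u^*).$$
One value of $N$ costs one value of $F$ and one solve with $J$.

The quantities $h$ and $\|x-r\|$ are comparable. In error estimates, $O(\cdot)$ is uniform on a bounded family as $h\to0$, and its constant may depend on the integer parameters of the method. In operation counts, the constants are absolute.

Since $N'(u)=O(\|u\|)$, the Shamanskii iterates satisfy
$$u_1=b,\qquad u_{j+1}=b+N(u_j),\qquad u_j-u^*=O(h^{j+1}).\tag{3}$$

A method has *constant weights* if each argument of $N$, and the output $\phi(x)-x$, is a linear combination of $b$ and earlier values of $N$ with coefficients independent of $F$, $x$ and $n$. Both (1) and (3) are of this kind.

**Lemma 1** *Let $F\in\mathcal C_n$, and let $\mathcal A$ be the commutative algebra generated by the matrices $F'(r)^{-1}F'(x')$, $x'\in\Omega$. Then $N'(U)$ and $N''(U)(X,\cdot)$ belong to $\mathcal A$, and*
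$$N''(U)(AX,\cdot)=A\,N''(U)(X,\cdot)\qquad(A\in\mathcal A).$$

*Proof* A matrix algebra containing $I$ contains the inverses of its invertible elements. Hence
$$N'(U)=I-\big(F'(r)^{-1}J\big)^{-1}F'(r)^{-1}F'(x+U)\in\mathcal A.$$
Differentiating in the direction $X$ gives $N''(U)(X,\cdot)\in\mathcal A$. By symmetry of $N''$ and commutativity,
$$N''(U)(AX,Y)=N''(U)(Y,\cdot)AX=A\,N''(U)(Y,X)=A\,N''(U)(X,Y).\qquad\square$$

### 2.4 Error equation of the Sharma–Guha method

Write $e=x-r$ and $X\circ Y=\tfrac12F'(r)^{-1}F''(r)(X,Y)$.

**Theorem 1** *For every problem, method (1) satisfies*
$$\phi(x)-r=4\big[e\circ(e\circ(e\circ e))-(e\circ e)\circ(e\circ e)\big]+O(\|e\|^5).\tag{4}$$
*On $\mathcal C_n$ the bracket vanishes, so (1) has order five there.*

*Proof* Put $w=N(b)=O(h^2)$ and $q=N'(b)=O(h)$. In normal form, (1) reads
$$\phi(x)-x=b+\tfrac45w+\tfrac15N(b+5w)=b+w+qw+\tfrac52N''(b)(w,w)+O(h^6).$$
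Repeated substitution in $u^*=b+N(u^*)$ gives
$$u^*=b+w+qw+q^2w+\tfrac12N''(b)(w,w)+O(h^5).$$
Therefore $\phi(x)-r=2N''(b)(w,w)-q^2w+O(h^5)$. To leading order, $w=-e\circ e$, $qX=2e\circ X$ and $N''(b)(X,Y)=-2X\circ Y$. This proves (4).

For $F\in\mathcal C_n$, apply Lemma 1 at $x=r$ with $AX=e\circ X$. It gives $(e\circ e)\circ Y=e\circ(e\circ Y)$. Now take $Y=e\circ e$. $\square$

Example 1 in Sect. 6 shows that the bracket need not vanish for general systems.

## 3 Basic method

Throughout Sects. 3 and 4, $F\in\mathcal C_n$. Given an approximation $y=O(h)$ of $u^*$, put $q=N'(y)=O(h)$. A Newton step from $y$ requires $(I-q)^{-1}$. The Neumann series needs about $t$ products with $q$ to reach accuracy $h^t$. We shall reach it with $O(\sqrt{t\log t})$ evaluations.

Let $c_i,\omega_i$ be the nodes and weights of the $D$-point Gauss–Legendre rule on $[0,1]$. For a vector $X$ define the matrix
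$$L(X)=\sum_{i=1}^D\omega_i\,N''(c_iy)(X,\cdot).$$
We have $L(X)=O(\|X\|)$. A product $L(X)Y$ costs $D$ second directional derivatives, and the matrix itself is never formed.

**Lemma 2** *We have $q-L(y)=O(h^{2D+1})$. Moreover, for every vector $w$ and integer $l\ge1$,*
$$L\big(L(w)w\big)=L(w)^2,\tag{5}$$
$$q^{2l}-L\big(2q^lw-L(w)w\big)=\big(q^l-L(w)\big)^2.\tag{6}$$

*Proof* Since $N'(0)=0$, we have $q=\int_0^1N''(cy)(y,\cdot)\,dc$. The derivative of order $2D$ of the integrand with respect to $c$ is $O(h^{2D+1})$, which gives the first claim.

By Lemma 1, $q$ and $L(w)$ lie in $\mathcal A$, and $L(Aw)=AL(w)$ for $A\in\mathcal A$. Taking $A=L(w)$ gives (5). The left side of (6) then equals $q^{2l}-2q^lL(w)+L(w)^2$, which is the right side because $q$ and $L(w)$ commute. $\square$

Let $k$ and $D=2^d$ be powers of two, both at least $2$. Consider the step $y\mapsto y^+$ defined by
$$
\begin{aligned}
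&w_1=y,\qquad w_{2l}=2q^lw_l-L(w_l)w_l&&(l=1,2,4,\dots,k/2),\\
&z_0=w_k,\qquad z_{j+1}=L(z_j)z_j&&(0\le j<d-1),\\
&M=(I+q+\dots+q^{k-1})\prod_{j=0}^{d-1}\big(I+L(z_j)\big),\\
&y^+=y+M\big(b+N(y)-y\big).
\end{aligned}\tag{7}
$$
The first line produces a vector that represents $q^k$, with the quadrature error raised to the power $k$. The second line squares the represented matrix repeatedly.

**Lemma 3** *If $y-u^*=O(h^t)$ with $t\ge2$, and $kD\ge t$, then $y^+-u^*=O(h^{2t})$. Step (7) uses one value of $N$, at most $2k$ first directional derivatives, and at most $D(\log_2k+2d)$ second directional derivatives.*

*Proof* Put $K=L(w_k)$. By Lemma 2,
$$q^k-K=(q-L(y))^k=O(h^{kD}).$$
In particular $K=O(h^k)$. By (5), $L(z_j)=K^{2^j}$. Hence
$$M(I-q)=(I-q^k)\prod_{j<d}\big(I+K^{2^j}\big)=I-K^D+O(h^{kD})=I+O(h^t).$$
Taylor's formula gives
$$b+N(y)-y=-(I-q)(y-u^*)+O(\|y-u^*\|^2),$$
and the error estimate follows.

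The first line of (7) uses $k-1$ products with $q$ and $\log_2k$ products $L(X)Y$. The second uses $d-1$ products $L(X)Y$. Applying $M$ to a vector uses $k-1$ further products with $q$ and $d$ further products $L(X)Y$. $\square$

**Theorem 2** *There is an absolute constant $c>0$ such that, for every $m\ge2$, some $m$-point method has order at least $cm^2/\log m$ on $\mathcal C_n$ for every $n$. The method uses solves with the one matrix $F'(x)$ and linear combinations whose weights depend on the problem only through $h$.*

*Proof* Let $p\ge4$ be a power of two. Start from $y=b$, whose error is $O(h^2)$, and apply (7) for $t=2,4,\dots,p/2$. At stage $t$ choose the powers of two for which
$$\sqrt{t\log_2t}\le k<2\sqrt{t\log_2t},\qquad \sqrt{t/\log_2t}\le D<2\sqrt{t/\log_2t}.$$
By Lemma 3 the final error is $O(h^p)$. Stage $t$ uses $O(\sqrt{t\log t})$ values and directional derivatives. Summing over the stages gives $O(\sqrt{p\log p})$.

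It remains to remove the derivatives. If $h=0$, return $x$. Otherwise put $\eta=h^p$ and replace $N'(U)X$ and $N''(U)(X,Y)$ by
$$\frac{N(U+\eta X)-N(U)}{\eta},\qquad\frac{N(U+\eta X+\eta Y)-N(U+\eta X)-N(U+\eta Y)+N(U)}{\eta^2}.$$
Each replacement costs at most four values and has error $O(\eta)$.

In the exact computation all vectors are $O(h)$, and each operation is uniformly Lipschitz in its arguments near $0$. The number of operations does not depend on $h$. By induction along the computation, every vector, including the output, changes by $O(\eta)=O(h^p)$.

Thus $O(\sqrt{p\log p})$ function values give order $p$. For large $m$, take $p$ to be the largest power of two below a sufficiently small multiple of $m^2/\log m$. Newton's method covers the remaining $m$ after $c$ is decreased. $\square$

## 4 Method with constant weights

The difference steps in Theorem 2 depend on $h$. We now keep to the form of (1), in which all weights are fixed numbers.

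Differentiate at $s=0$ the polynomial interpolating $s\mapsto N(U+sX)$ at $s=0,1,\dots,\nu$, where $\nu\ge2$. This gives constants $\alpha_j,\beta_j$, depending only on $\nu$, such that for $U,X=O(h)$,
$$
\begin{aligned}
\sum_{j=0}^\nu\alpha_jN(U+jX)&=N'(U)X+O(\|X\|^{\nu+1}),\\
\sum_{j=0}^\nu\beta_jN(U+jX)&=N''(U)(X,X)+O(\|X\|^{\nu+1}).
\end{aligned}\tag{8}
$$
Accurate derivatives are now expensive unless $X$ is very small. We therefore use them only to prepare an approximate inverse, which is afterwards applied cheaply to small residuals.

**Theorem 3** *There is an absolute constant $c>0$ such that, for every $m\ge2$, some $m$-point method with constant weights has order at least $cm^{3/2}/\log^2m$ on $\mathcal C_n$ for every $n$. In particular it has this order for scalar equations.*

*Proof* Let $k\ge2$ be a power of two, and put $D=k$, $t=k^2$ and $s=\log_2t$.

*Step 1: the base point.* By (3), fewer than $t$ values give $y$ with $y-u^*=O(h^t)$. Define $q$ and $L$ from this $y$.

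*Step 2: a vector representing $q^k$.* We compute vectors $w_l$, $l=1,2,4,\dots,k$, with
$$w_l=O(h^l),\qquad q^l-L(w_l)=O(h^{lk}).\tag{9}$$
By Lemma 2 we may take $w_1=y$. Given $w_l$, evaluate $2q^lw_l-L(w_l)w_l$ by means of (8) with $\nu=2k$, and call the result $w_{2l}$. This involves $l+k$ directional derivatives, all in directions of size $O(h^l)$. The error is therefore $O(h^{2lk})$, and (6) gives (9) for $2l$.

The total cost is $O(k^2\log k)$. The vector $w=w_k$ satisfies $w=O(h^k)$ and $L(w)=q^k+O(h^t)$.

*Step 3: an approximate inverse.* For $Z=O(h)$ put
$$\Delta(Z)=\sum_{i=1}^k\omega_i\big[N'(c_iy+Z)-N'(c_iy)\big]=L(Z)+O(\|Z\|^2).$$
Define bounded matrices in $\mathcal A$ by $M_0=I$ and
$$R_j=I-(I-q)M_j,\qquad M_{j+1}=M_j+(I+q+\dots+q^{k-1})R_j+\Delta(Z_j).$$
Here $Z_j$ is a stored vector, computed below, that satisfies
$$Z_j=M_jR_jw+O(h^t).\tag{10}$$

Lemma 1 and Step 2 give $L(Z_j)=M_jR_jq^k+O(h^t)$. Using $(I-q)M_j=I-R_j$, we obtain
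$$R_{j+1}=q^kR_j-(I-q)\Delta(Z_j)=q^kR_j^2+O(\|Z_j\|^2+h^t)=O(\|R_j\|^2+h^t).$$
Since $R_0=q=O(h)$, it follows that $R_s=O(h^t)$.

We now count the cost. Once $M_jX$ is known, the vector $M_{j+1}X$ needs $1+(k-1)+2k=3k$ further products of the form $N'(U)X'$. Thus $M_jX$ needs $3kj$ such products. In each of them $U$ is a stored vector and $X'=O(\|X\|)$.

We compute $Z_j$ by evaluating $M_jR_jw$ with (8) and $\nu=k$. All directions are $O(h^k)$, so (10) holds. The cost of Step 3 is at most
$$\sum_{j<s}(6kj+1)(k+1)=O(k^2\log^2k).$$

*Step 4: repeated correction.* Starting from $u=y$, perform $ks$ times the update
$$u\leftarrow u+M_s\big(b+N(u)-u\big),$$
replacing each product $N'(U)X'$ by $N(U+X')-N(U)$.

Suppose that $v=u-u^*=O(h^t)$. The residual is then $-(I-q)v+O(h^t\|v\|)$, and the replacements contribute $O(\|v\|^2)$. The new error is
$$R_sv+O(h^t\|v\|)=O(h^t\|v\|).$$
Each update therefore gains $t$ orders, at a cost of at most $6ks+1$ values.

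All weights are constant. The whole method uses $O(k^2\log^2k)$ values and has order at least $tks=2k^3\log_2k$. For large $m$, choose $k$ to be the largest power of two below a sufficiently small multiple of $\sqrt m/\log m$. Newton's method again covers the remaining $m$. $\square$

## 5 Maximal order and computational efficiency

### 5.1 The quadratic barrier

If the matrices $S$ and $T$ of a decoupled system were known, the Kung–Traub method could be run in each coordinate, with order $2^m$. The next theorem shows that hiding them reduces the order to a polynomial in $m$.

**Theorem 4** *Let $n\ge2m+1$. If an $m$-point method has order $p$ on $\mathcal D_n$, in the uniform sense of Sect. 2.1, then $p\le m^2+1$. Hence (2) holds, and it also holds with $\mathcal D_n$ in place of $\mathcal C_n$.*

*Proof* In Steps 1–4, $c$ and $C$ denote positive constants depending only on $m$. Extend the rules of the method arbitrarily where they are undefined.

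Fix $0<h<1$ and a unit vector $v_0$. Put $\varepsilon=h^m$ and $b=hv_0$. Start the method at $x=0$, and report $F(0)=-b$ and $F'(0)=I$. Let $u_1,\dots,u_{m-1}$ be the further evaluation points. Let $u_m$ be the output, which we treat as one more evaluation point. We first prescribe the answers and then construct a decoupled system that gives them.

*Step 1: the answers.* When $u_j$ is named, choose a unit vector $v_j$ orthogonal to $v_0,\dots,v_{j-1}$ and to $u_1,\dots,u_j$. This is possible because $2j<n$. Thus $\langle u_j,v_i\rangle=0$ for all $i\ge j$. Put
$$\pi_0=0,\qquad\pi_j(\lambda)=\sum_{i<j}\langle u_j,v_i\rangle\lambda^i,$$
and measure polynomials by the Euclidean norm of their coefficients.

Call the index $0$ *near*. Call $j\ge1$ *near* if $\|\pi_j-\pi_i\|\le4^{-j}h$ for some near $i<j$, and *far* otherwise. Report $F(u_j)=u_j-b-a_j$, where
$$a_j=0\quad(j\text{ near}),\qquad a_j=\varepsilon\sum_{i<j}\langle u_j,v_i\rangle v_{i+1}\quad(j\text{ far}).$$

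We claim that
$$\|\pi_i\|\le h/3,\qquad\|\pi_i-\pi_j\|\ge\tfrac23\,4^{-m}h\qquad(i\text{ near},\ j\text{ far}).\tag{11}$$
The first bound follows by summing $4^{-l}h$ over $l\ge1$. For the second, $\pi_j$ is more than $4^{-j}h$ from every near polynomial of index less than $j$. Every later near polynomial lies within $\sum_{l>j}4^{-l}h=4^{-j}h/3$ of one of those. This proves (11).

*Step 2: the final residual.* If $m$ is near, then $|\langle F(u_m),v_0\rangle|\ge2h/3$ by (11). If $m$ is far, put $\ell=\sum_{i=0}^m\varepsilon^{m-i}v_i$. Then
$$\langle u_m,\ell\rangle=\sum_{i<m}\varepsilon^{m-i}\langle u_m,v_i\rangle=\langle a_m,\ell\rangle,$$
so $\langle F(u_m),\ell\rangle=-\varepsilon^mh$. Since $\|\ell\|\le\sqrt{m+1}$, in both cases
$$\|F(u_m)\|\ge c\,h^{m^2+1}.\tag{12}$$

*Step 3: the hidden coordinates.* Let $\Gamma=\{1,2,\dots,m^3+m+1\}$. A polynomial $\pi$ of degree less than $m$ is determined by its values at any $m$ points of $\Gamma$. Hence there is $\delta=\delta(m)>0$ such that, for each such $\pi$, the inequality $|\pi(\lambda)|<\delta\|\pi\|$ holds at no more than $m-1$ points of $\Gamma$.

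There are at most $m^2$ pairs of a near and a far index. By (11), we can therefore choose $\Lambda\subset\Gamma$ with $m+1$ elements such that
$$|\pi_i(\lambda)-\pi_j(\lambda)|\ge ch\qquad(\lambda\in\Lambda,\ i\text{ near},\ j\text{ far}).\tag{13}$$

Let $V=\operatorname{span}(v_0,\dots,v_m)$, and define
$$\xi_\lambda(u)=\sum_{i=0}^m\lambda^i\langle u,v_i\rangle\qquad(\lambda\in\Lambda).$$
Together with orthonormal coordinates on $V^\perp$, these form a coordinate system $\xi=Tu$. Only finitely many Vandermonde matrices can occur, so $\|T\|,\|T^{-1}\|\le C$. We have $\xi_\lambda(u_j)=\pi_j(\lambda)$ for every $j\ge1$, and $\xi_\lambda(a_j)=\varepsilon\lambda\pi_j(\lambda)$ for far $j$.

*Step 4: interpolation.* Fix $\lambda\in\Lambda$. Put $\tau_j=\pi_j(\lambda)/h$ and
$$\sigma(\tau)=\prod_{i\text{ near}}(\tau-\tau_i),\qquad\theta(\tau)=\prod_{j\text{ far}}\frac{\tau-\tau_j}{1+|\tau_j|}.$$
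By (11), $|\tau_i|\le C$ for near $i$. Both polynomials therefore have coefficients bounded by $C$. Together with (13), this bound on $\tau_i$ also gives $|\theta(\tau_i)|\ge c$ for near $i$.

Multiplication by $\theta$ on $\mathbb R[\tau]/(\sigma)$ has a bounded matrix in the monomial basis. Its determinant is $\prod_{i\text{ near}}\theta(\tau_i)$, also when nodes coincide. By Cramer's rule there is a polynomial $\chi$ with bounded coefficients such that $\deg\chi<\deg\sigma$ and $\theta\chi\equiv1\pmod\sigma$.

The polynomial $\psi=1-\theta\chi$ has bounded coefficients. Its degree is at most $m$, since there are $m+1$ indices in all. It vanishes at the near nodes, including $\tau_0=0$, and equals $1$ at the far nodes. Set
$$g_\lambda(t)=\varepsilon\lambda\,t\,\psi(t/h).$$
Because $\varepsilon=h^m$, the coefficients of $g_\lambda$ are bounded by $C$. Moreover,
$$g_\lambda(0)=g_\lambda'(0)=0,\qquad g_\lambda(\xi_\lambda(u_j))=\xi_\lambda(a_j)\quad(1\le j\le m).$$

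*Step 5: conclusion.* Define $N(u)\in V$ by $\xi_\lambda(N(u))=g_\lambda(\xi_\lambda(u))$ for $\lambda\in\Lambda$. Put $F_h(u)=u-b-N(u)$. This system is decoupled in the coordinates $T$ and gives all the reported answers. The method therefore returns $u_m$ on $F_h$.

The maps $F_h$ are polynomials of degree at most $m+1$ with uniformly bounded coefficients, and $N(0)=0$, $N'(0)=0$. For small $h$, the contraction principle gives a zero $r_h$ with $\|r_h\|\le2h$ and $F_h'(r_h)=I+O(h)$. These problems form a bounded family in $\mathcal D_n$.

Order $p$ implies $\|u_m-r_h\|=O(h^p)$, and hence $\|F_h(u_m)\|=O(h^p)$. Comparing with (12) as $h\to0$ gives $p\le m^2+1$. The last assertion follows from Theorem 2 and $\mathcal D_n\subset\mathcal C_n$. $\square$

For constant weights the barrier is already present for one equation, and uniformity need not be assumed.

**Corollary 1** *Suppose that an $m$-point method with constant weights satisfies $\phi(x)-r=O_f(|x-r|^p)$ at every simple real zero $r$ of every real scalar polynomial $f$. Then $p\le m^2+1$.*

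*Proof* For $\deg f\le m+1$, the error is a smooth function of $e=x-r$ near $0$ and of the numbers $f^{(j)}(r)/f'(r)$. By hypothesis, its Taylor coefficients in $e$ of degree less than $p$ vanish identically. The estimate is therefore uniform when these numbers are bounded.

On the systems $F_h$ above, a method with constant weights acts separately in each coordinate $\xi$. Since $T$ and $T^{-1}$ are bounded, its error on $F_h$ is $O(h^p)$. Now (12) applies. $\square$

**Remark 1** Theorems 2 and 3 cannot be extended to all systems. With the frame of Step 1, answer according to the quadratic map
$$N(u)=\langle u,v_0\rangle\sum_{i<m}\langle u,v_i\rangle v_{i+1},$$
and put $\varepsilon=\langle u_m,v_0\rangle$. If $|\varepsilon-h|\ge h/2$, the residual is at least $h/2$. Otherwise the calculation of Step 2 gives a residual of at least $ch^{m+1}$. So for $n\ge2m+1$ and no structural hypothesis, the order $m+1$ of (3) cannot be improved.

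### 5.2 Three function values

**Theorem 5** *For $n\ge8$ we have $P(3,n)=5$. Thus (1) has maximal order on $\mathcal C_n$.*

*Proof* Theorem 1 gives $P(3,n)\ge5$.

For an orthonormal frame $v_0,\dots,v_4$, put $\pi_u(\lambda)=\sum_{i\le4}\langle u,v_i\rangle\lambda^i$. Let $N(u)$ be the vector in the span of the frame whose polynomial is $\lambda\pi_u^2\bmod\lambda^5$. The systems $F(u)=u-hv_0-N(u)$, $0<h<1$, form a bounded family in $\mathcal C_n$. The zero has polynomial
$$h+h^2\lambda+2h^3\lambda^2+5h^4\lambda^3+14h^5\lambda^4.$$

Start a three-point method at $0$. Choose $v_1$ after the first further point $u_1$ is named, choose $v_2,v_3$ after $u_2$, and choose $v_4$ after the output $u_3$. Take each new vector orthogonal to the earlier ones and to all points named so far. There are at most seven constraints.

Each answer involves only frame vectors already chosen, so the answers agree with the final system. Finally, $\langle r-u_3,v_4\rangle=14h^5$, so the order is at most five. $\square$

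### 5.3 Efficiency comparison

We use the index $E=p^{1/C}$ of [12], where $C$ is now the cost of one step in products. A component of $F$ costs $\mu_0$, an entry of $F'$ costs $\mu_1$, and a dense LU decomposition costs $n^3/3+O(n^2)$. This count does not charge for working precision.

**Theorem 6** *Fix $\mu_0$, $\mu_1$ and the cost of a quotient. Consider $m$-point methods on $\mathcal C_n$ with $2m+1\le n$ that perform one dense LU decomposition per step. As $n\to\infty$, the supremum of $\log E$ over these methods is*
$$(6+o(1))\,\frac{\log n}{n^3}.$$
*For the Shamanskii methods (3) it is $(3+o(1))\log n/n^3$.*

*Proof* Every such method has $C\ge(1+o(1))n^3/3$. Theorem 4 gives $\log p\le2\log n$, while for (3) we have $\log(m+1)\le\log n$. This proves both upper bounds.

Take $m=\lfloor n/\log n\rfloor$. The method of Theorem 2 and method (3) both have cost
$$n^3/3+O(mn^2+m^2n)=(1+o(1))\,n^3/3.$$
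The logarithms of their orders are $(2+o(1))\log n$ and $(1+o(1))\log n$, respectively. $\square$

## 6 Examples

The following calculations are exact. No floating-point experiments are reported.

**Example 1** Let $F(x)=(x_1+x_2^2,\ x_2+x_1^2)$ and $r=0$. Then $X\circ Y=(X_2Y_2,\,X_1Y_1)$, and
$$e\circ(e\circ(e\circ e))=(e_1e_2^3,\ e_1^3e_2),\qquad(e\circ e)\circ(e\circ e)=(e_1^4,\ e_2^4).$$
By (4), the error after one step of (1) is
$$4(e_2^3-e_1^3)\,(e_1,-e_2)+O(\|e\|^5).$$
While $|e_2|\le|e_1|/2$, its norm is comparable to $\|e\|^4$, and the ratio $|e_2/e_1|$ changes by $O(\|e\|)$ per step. These changes are summable. Every sufficiently small nonzero starting error with $|e_2|\le|e_1|/4$ therefore produces a sequence of order exactly four. This is a counterexample to [12, Theorem 2]. The scalar theorem of [12] is unaffected.

**Example 2** Formula (4) explains why three of the tests in [12] could not reveal the loss. In Problem 1 of that paper, $X\circ Y=X_2Y_2\,a$ for a fixed vector $a$. Both terms of the bracket then equal $e_2^4a_2^2\,a$. In Problems 4 and 5, the systems are invariant under permutations and the starting vectors have equal components. The iteration stays on a line, where it is scalar.

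## 7 Concluding remarks

The extra order found by Sharma and Guha is the first case of an unbounded gain. On systems with commuting Jacobians and $n\ge2m+1$, one Jacobian and $m$ function values give maximal uniform order $m^{2+o(1)}$. Linear combinations of frozen Newton corrections attain this exponent, and arbitrary nonlinear processing of the data cannot raise it.

Three questions remain open.

1. We have not closed the factor $\log m$ in (2).
2. For constant weights, Theorem 3 and Corollary 1 place the growth exponent between $3/2$ and $2$ without determining it.
3. For arbitrary rules, Theorem 4 uses a bounded family of systems. We have not constructed a single system that defeats every higher order, as is done for the exponential bounds in [4, 5].

The constructions are asymptotic and assume exact arithmetic. Their difference formulas require extended precision, and we make no claim about their speed for small $m$.
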